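# A Characterization of Contrastive Learning Without Representation Harm

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning (CL) distorts the representations of underrepresented groups, and it has been an open problem whether this representation harm can be removed without group annotations. In this paper, we determine which geometries a loss can learn with no harm in the stochastic block model. For every nonconstant probability generating function $g$, we give an annotation-free loss on batches of four samples whose optimal cosine between two groups is $g$ of their normalized connectivity. This holds for all group proportions and every positive semidefinite connectivity matrix. Furthermore, under two regularity assumptions, we show that there are no other harm-free geometries when within-group connectivities are equal. It follows that any such loss that agrees with InfoNCE at temperature $\tau$ on balanced two-group data distorts some distance by a factor of at least $\sqrt{2/\tau}$. Finally, we show that knowing the exact number of groups $K$ lifts this obstruction. The balanced InfoNCE geometry can then be learned from arbitrarily imbalanced data with batches of size $4K$, but not by any continuous loss with batches smaller than $K$.

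## 1 Introduction

Self-supervised models are trained on uncurated data, in which some groups are much rarer than others. Maity et al. (2023) showed that CL moves the representations of a rare group toward those of a similar common group. They measured this *representation harm* by comparing cosine distances learned from imbalanced and balanced data, and they reproduced it in a stochastic block model (SBM). The remedies they suggest need group annotations, and they leave the elimination of the harm as an open problem.

Most work on this problem studies one loss at a time. We instead ask: *which geometries can be learned, by any loss, in a way that does not depend on the group proportions?*

As a preview, consider three groups. The first two have normalized connectivity $0.4$, and the third is unrelated to both. One of our losses learns the cosines $0.4$, $0$ and $0$, however rare the first group is. It cannot, however, turn a weak connection into a strong similarity, as the usual CL loss (InfoNCE) does at low temperature. We show that this limitation is shared by all harm-free losses that work for an unknown number of groups. After the definitions in Section 2, the paper proceeds as follows.

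1. In Section 3 we construct a family of annotation-free losses that have no representation harm.
2. In Section 4 we show that this family realizes all harm-free geometries, and we bound the harm of other losses from below.
3. In Section 5 we show that a loss designed for exactly $K$ groups can do more, and we determine the batch size it needs up to a factor of four.

### 1.1 Related works

**CL under imbalance** has been analyzed by Maity et al. (2023) and Nguyen et al. (2026), who describe the collapse of minority groups. Liu et al. (2021) and Zhou et al. (2022) propose annotation-free remedies and evaluate them by downstream accuracy. Losses whose optimal geometry does not depend on class sizes are known in the supervised setting (Kini et al., 2024; Jeong et al., 2026; Vock et al., 2026). These use class labels and place all classes at equal distances.

The closest results concern the **realizability of a fixed loss**. Vock et al. (2026) show that weighted InfoNCE attains its entropic lower bound exactly when the scaled log-weights are cosines up to a shift. Chuang and Chaintreau (2025), building on Davison and Austern (2023), give an analogous criterion for logistic embeddings of SBMs. In those realizable cases the optimum does not depend on the proportions. Adjacency spectral embedding (Lyzinski et al., 2014), followed by normalization, also recovers our geometry with $g(t)=t$. To our knowledge, no earlier work characterizes harm-free geometries across losses or bounds the batch size they require.

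Our proofs borrow several **existing ideas**. Comparing two matchings to cancel nuisance factors is the device behind pairwise pseudolikelihood (Liang and Qin, 2000) and the tetrad logit (Graham, 2017). Nonnegative power series are the classical entrywise positivity preservers (Schoenberg, 1942; Vasudeva, 1979; Guillot and Rajaratnam, 2015). Theorem 2 is a version of that fact for bands, proved by averaging in the manner of Aharoni et al. (1985) on the Hamming scheme (Delsarte, 1973). Determinants have been used to diversify batches (Zhang et al., 2017) and to factor out unknown matrices in peer prediction (Kong, 2020).

## 2 The representation harm of a loss

**Stochastic block model:** Each sample belongs to group $k\in[K]$ with probability $\pi_k>0$, and we write $\Pi=(\pi_k)$. Samples from groups $k$ and $l$ are joined by an edge independently with probability $\alpha_{kl}$. The matrix $A=[\alpha_{kl}]$ is symmetric with positive diagonal. The *overlap* of two groups is
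$$t_{kl}=\alpha_{kl}/\sqrt{\alpha_{kk}\alpha_{ll}}.$$
Positive semidefinite (PSD) matrices are the natural case for CL: if $\alpha_{kl}$ is the probability that independent augmentations from the two groups coincide, then $A$ is a Gram matrix. We call $A$ *standard* if it is positive definite with unit diagonal.

**Representations:** Following Maity et al., we use the layer-peeled model (Fang et al., 2021), in which each sample has a free representation in $\mathbb S^{d-1}$. We do not assume that groups collapse to points. A *configuration* $\mu=(\mu_1,\dots,\mu_K)$ consists of one probability measure on $\mathbb S^{d-1}$ per group. If $h_k$ is the mean of $\mu_k$, the average cosine and the average cosine distance are
$$G_{kl}=h_k^\top h_l,\qquad D(k,l)=1-G_{kl}.$$
The matrix $G$ is PSD, and $G_{kk}\le1$ with equality exactly when $\mu_k$ is a point mass.

**Losses:** A *loss* is a function $L(\mu;A,\Pi)$ that is bounded in $\mu$ and unchanged by renumbering the groups. We call $G$ *optimal* if it is the limit of the cosine matrices along a minimizing sequence. For example, with $\bar\mu=\sum_k\pi_k\mu_k$, the population form of the loss of Maity et al. is
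$$L_{\rm CL}=-\sum_k\pi_k\frac{\sum_l\pi_l\alpha_{kl}G_{kl}/\tau}{\sum_l\pi_l\alpha_{kl}}+\int\log\Big\{\int e^{x^\top y/\tau}d\bar\mu(y)\Big\}d\bar\mu(x).\tag{1}$$

A *batch loss of size $B$* is defined as follows. Draw groups $Y_1,\dots,Y_B$ independently from $\Pi$. Given the groups, independently draw edges $e_{ij}\sim\mathrm{Bernoulli}(\alpha_{Y_iY_j})$ and representations $v_i\sim\mu_{Y_i}$. Then $L=\mathbb E\,\ell$, where $\ell$ is a bounded Borel function of the edges and the cosines $v_i^\top v_j$. Since $\ell$ does not see the $Y_i$, a batch loss needs no annotations. Its population optimum describes training on a large graph.

**Lemma 1.** *Fix $A$, $\Pi$ and $d$, and let $\ell$ be continuous or semialgebraic. On an SBM with $n$ nodes, let $\hat L_n(V)$ be the average of $\ell$ over all $B$-tuples of distinct nodes, where $V\in(\mathbb S^{d-1})^n$. Almost surely, for any $V_n$ with $\hat L_n(V_n)\le\inf\hat L_n+o(1)$, every limit point of the Gram matrix of the group means is optimal for $L$.*

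**Metric:** Let $D$ be optimal for $\Pi$, and let $D^{\rm bal}$ be optimal for equal proportions. The metric of Maity et al. is $\mathrm{RH}=D(k,l)/D^{\rm bal}(k,l)$. We count deviations from one in both directions. A loss has *harm at most $H$ on $A$* if
$$D^{\rm bal}(k,l)/H\le D(k,l)\le H\,D^{\rm bal}(k,l)$$
for all $k\ne l$, all $\Pi$, all $d\ge K$ and all choices of optima. It is *harm-free on $A$* if this holds with $H=1$.

## 3 Representation harm can be removed without annotations

A probability generating function (PGF) is a series $g(t)=\sum_{j\ge0}p_jt^j$ with $p_j\ge0$ and $\sum_jp_j=1$. A nonconstant PGF is continuous and strictly increasing on $[0,1]$. Let $\psi=g^{-1}$ on $[g(0),1]$, and set $\psi=0$ below $g(0)$.

**The swap loss:** Given two positive pairs, we ask the representations to tell the true pairing from the swapped one. Define the scores
$$P=\psi(v_1^\top v_2)\,\psi(v_3^\top v_4),\qquad Q=\psi(v_1^\top v_4)\,\psi(v_3^\top v_2).$$
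With the convention $0/0=1/2$, the *swap loss* is the batch loss of size four given by
$$\ell_g=e_{12}\,e_{34}\Big(\frac{Q}{P+Q}\Big)^2+\big(g(0)-v_1^\top v_3\big)_+.\tag{2}$$
The function $\ell_g$ does not involve $K$, $\Pi$ or $A$.

**Theorem 1.** *Let $g$ be a nonconstant PGF, let $A$ be PSD, and let $d\ge K$. For every $\Pi$, the only optimal matrix of the swap loss is*
$$G_{kl}=g(t_{kl}),\qquad k,l\in[K].$$
*In particular, each group collapses to a point, and the loss is harm-free on $A$.*

The odds between the two pairings do not involve the proportions, because both pairings use the same four samples. The Schur product theorem then shows that these odds can be fitted exactly on the sphere. No group has to give up accuracy for the sake of another.

**Practical implications:** The optimal representations are the same for all $\Pi$, up to an orthogonal map. An orthogonally equivariant head trained on balanced data therefore has the same confusion matrix for all $\Pi$. In the mediation analysis of Maity et al., the natural indirect effect is zero. When $g$ is a polynomial, $\ell_g$ is semialgebraic, so Lemma 1 applies.

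## 4 Harm-free losses cannot amplify similarity

### 4.1 Swap losses meet every feasible guarantee

Suppose a practitioner specifies, for each overlap, a range of acceptable distances. If the specification can be met at all, even with annotations and balanced data, then a swap loss meets it.

**Theorem 2.** *Let $D_-\le D_+$ be continuous on $[0,1]$, with $D_+(1)=0<D_-(0)$. Consider the requirement*
$$D_-(t_{kl})\le D(k,l)\le D_+(t_{kl})\quad\text{for all }k\ne l.\tag{3}$$
*The following are equivalent.*

1. *For every standard $A$, some configuration in some dimension satisfies (3).*
2. *Some nonconstant PGF $g$ satisfies $D_-\le1-g\le D_+$.*
3. *A single batch loss of size four is harm-free on every PSD $A$, and its optima satisfy (3) for all such $A$, all $\Pi$ and all $d\ge K$.*

### 4.2 A lower bound on the harm of other losses

We require two assumptions. For $S\subseteq[K]$, a subscript $S$ denotes restriction to those groups.

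**Assumption 1.** *If $\Pi\to\Pi^0$, where $\Pi^0$ has support $S$, then $\sup_\mu|L(\mu;A,\Pi)-L(\mu_S;A_S,\Pi^0_S)|\to0$.*

This says that a vanishing group has vanishing influence. Every batch loss satisfies it, since the difference is at most $B\|\ell\|_\infty\|\Pi-\Pi^0\|_1$. So does (1). It excludes procedures that identify the groups, by annotation or by clustering, and then give each a fixed weight.

**Assumption 2.** *There is a continuous function $R$ on $[0,1]$, with $R(1)=0<R(0)$, such that for all $d\ge2$ and $t<1$, every optimum of the balanced standard two-group model with overlap $t$ has $D(1,2)=R(t)$.*

We call $R$ the *response* of the loss. The swap loss has response $1-g$. By Lemma 3 in the appendix, InfoNCE has response
$$R_\tau(t)=\min\{2,\ \tau\log(1/t)\}.$$

**Theorem 3.** *Suppose a loss satisfies Assumptions 1 and 2 and has harm at most $H$ on every standard $A$. Then some nonconstant PGF $g$ satisfies*
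$$R/H\le1-g\le HR.$$
*In particular, a loss satisfying the two assumptions is harm-free on all standard models if and only if there is a nonconstant PGF $g$ such that all its optima on those models, for $d\ge K$, have $G_{kl}=g(t_{kl})$ for $k\ne l$.*

**Corollary 4.** *Let $H_\tau=\sqrt{2/\{\tau(1-e^{-2/\tau})\}}$.*

1. *Every loss that satisfies Assumption 1 and has response $R_\tau$ has worst-case harm at least $H_\tau$ over standard models. Over standard models with four groups, its worst-case harm is already at least $(\tau\log2)^{-1/2}$.*
2. *For $\tau\le0.4$, $H_\tau$ is exactly the smallest factor within which any method can keep all distances to $R_\tau(t_{kl})$ on all standard models. A swap loss with affine $g$ attains it.*
3. *If positive definiteness is dropped, every loss satisfying Assumptions 1 and 2 has unbounded harm over four-group models with unit diagonal and overlaps below one.*

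**Practical implications:** A PGF is convex, so $1-g(t)\ge(1-t)(1-g(0))$. Under a harm-free loss, two groups with overlap $0.01$ are at least $99\%$ as far apart as two unrelated groups. Groups that are linked only through intermediaries are not drawn together at all.

Now consider a repair of InfoNCE that satisfies Assumption 1 and changes nothing on balanced two-group data. At $\tau=0.1$, it leaves RH outside $[0.23,4.4]$ in some standard model. When the two groups concerned go from dominating the data to being two among many, they are either pushed together or pulled apart by this factor.

## 5 Knowing the number of groups replaces annotations

Theorem 3 concerns a single loss that serves every $K$. We now let the loss depend on $K$ and ask for the geometry that InfoNCE learns from balanced data.

**Target:** Let $r_k=\sum_l\alpha_{kl}$. At equal proportions, the group-level objective of Maity et al. is
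$$F_A(G)=\frac1K\sum_k\Big[-\sum_l\frac{\alpha_{kl}}{r_k}\frac{G_{kl}}\tau+\log\Big\{\frac1K\sum_le^{G_{kl}/\tau}\Big\}\Big],$$
where $G$ ranges over correlation matrices. Log-sum-exp is strictly convex once one coordinate is fixed, so $F_A$ has a unique minimizer $G^\star(A)$.

**The determinant loss:** Split a batch of $4K$ samples into four lists $X,X',Z,Z'$ of length $K$. Write $E_{XZ}$ for the $K\times K$ matrix of edges between $X$ and $Z$, and similarly for the other lists. Set
$$\Delta=\det E_{XZ}\,\det E_{ZX'}\,\det E_{X'Z'}\,\det E_{Z'X},\qquad \hat r_i=\sum_je_{X_iX'_j}.$$
The *determinant loss* is given by
$$\ell=\frac{\Delta}{K}\sum_{i,j}e_{X_iX'_j}\Big(\prod_{i'\ne i}\hat r_{i'}\Big)\Big[-\frac{v_{X_i}^\top v_{X'_j}}\tau+\log\Big\{\frac1K\sum_{i'}e^{v_{X_i}^\top v_{X_{i'}}/\tau}\Big\}\Big].\tag{4}$$
In expectation, $\Delta$ vanishes unless every list contains every group exactly once. It therefore performs stratified sampling without knowing the strata.

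**Theorem 5.** *Let $K\ge3$, $d\ge K$ and $\tau>0$.*

1. *For every invertible $A$ and every $\Pi$, the only optimal matrix of the determinant loss is $G^\star(A)$.*
2. *No batch loss with continuous $\ell$ and size $B<K$ has $G^\star(A)$ as its only optimal matrix for all standard $K\times K$ matrices $A$ and all $\Pi$.*
3. *No loss satisfying Assumption 1 has that property for both $K-1$ and $K$ groups.*

The smallest sufficient batch size therefore lies between $K$ and $4K$. By the third part, an upper bound on the number of groups is not enough.

## 6 Summary and discussion

We characterized the geometries that can be learned without representation harm in the SBM. If one loss must serve any number of groups, they are the PGFs of the overlap, and batches of four samples realize all of them. If the number of groups is known exactly, the balanced InfoNCE geometry is also available, with a batch size of order $K$.

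**Limitations:** Our results concern global optima of the layer-peeled model with $d\ge K$, and we have not tested the losses with trained networks. Lemma 1 gives no rate that is uniform in $\Pi$ or $d$. Theorem 3 describes harm-free geometries on standard models only. The determinant loss is an existence result, since its signal is exponentially small in $K$. Determining the least possible harm when $d$ is much smaller than $K$ remains open.

## A A proof of Theorem 1

### A.1 A lower bound

Put $a=\alpha_{Y_1Y_2}\alpha_{Y_3Y_4}$, $b=\alpha_{Y_1Y_4}\alpha_{Y_3Y_2}$ and $q=Q/(P+Q)$. Exchanging samples 2 and 4 preserves the law of the batch. It exchanges $a$ with $b$ and $q$ with $1-q$. Hence
$$L=\tfrac12\mathbb E\big[aq^2+b(1-q)^2\big]+\mathbb E\big(g(0)-v_1^\top v_3\big)_+.$$
When $a+b>0$,
$$aq^2+b(1-q)^2=\frac{ab}{a+b}+\frac{\{aq-b(1-q)\}^2}{a+b}.\tag{5}$$
Let $L_0=\frac12\mathbb E[ab/(a+b)]$, where the integrand is zero if $a=b=0$. This number does not depend on $\mu$. We have $(P+Q)\{aq-b(1-q)\}=aQ-bP$, and both $P+Q$ and $a+b$ are at most two. Therefore
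$$L-L_0\ge\tfrac1{16}\mathbb E(aQ-bP)^2+\mathbb E\big(g(0)-v_1^\top v_3\big)_+.\tag{6}$$

### A.2 The bound is attained

The matrix $[t_{kl}]$ is a correlation matrix with entries in $[0,1]$. Its entrywise integer powers are PSD by the Schur product theorem, so $[g(t_{kl})]$ is a correlation matrix. Since $d\ge K$, it is the Gram matrix of unit vectors $h_k\in\mathbb R^d$.

Take $\mu_k=\delta_{h_k}$. The second term of (2) vanishes, and
$$(P,Q)=(a,b)\Big/\sqrt{\textstyle\prod_{i=1}^4\alpha_{Y_iY_i}}.$$
Thus $q=b/(a+b)$ whenever $a+b>0$. By (5), $L=L_0$.

### A.3 Equality condition

Take a minimizing sequence and pass to a subsequence that converges weakly to some $\mu$. The right side of (6) is weakly continuous, so it vanishes at $\mu$. Its integrands are continuous and every $\pi_k$ is positive. Consequently $aQ=bP$ and $v_1^\top v_3\ge g(0)$ for every choice of groups and all $v_i\in\operatorname{supp}\mu_{Y_i}$.

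Choose the groups $(k,k,l,l)$, with $v_1=v_2=x\in\operatorname{supp}\mu_k$ and $v_3=v_4=y\in\operatorname{supp}\mu_l$. Then $P=1$ and $Q=\psi(x^\top y)^2$, so
$$\alpha_{kk}\alpha_{ll}\,\psi(x^\top y)^2=\alpha_{kl}^2.$$
This gives $\psi(x^\top y)=t_{kl}$. Since $x^\top y\ge g(0)$, we obtain $x^\top y=g(t_{kl})$. The case $k=l$ shows that $\mu_k$ is a point mass. ∎

## B A proof of Theorem 2

Statement 2 implies statement 3 by Theorem 1, and statement 3 implies statement 1. We prove that statement 1 implies statement 2.

### B.1 A symmetric model

Fix $N\ge2$ and index the groups by $x\in\mathbb Z_N^N$. Let $s(x,y)$ be the number of coordinates in which $x$ and $y$ agree, and set
$$\alpha_{xy}=\frac{s(x,y)+\mathbf 1\{x=y\}}{N+1}.$$
Each kernel $\mathbf 1\{x_i=y_i\}$ is PSD, so this matrix is standard. Let $G$ be the cosine matrix of a configuration that satisfies (3).

Average $G$ over all permutations of the coordinates and all permutations of the symbols within each coordinate. This group acts transitively on pairs with a given value of $s$. The average is therefore a PSD matrix with entries $\gamma_{s(x,y)}$, where $\gamma_N\le1$ and
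$$D_-\Big(\frac s{N+1}\Big)\le1-\gamma_s\le D_+\Big(\frac s{N+1}\Big),\qquad 0\le s<N.\tag{7}$$

### B.2 A Fourier expansion

The averaged matrix is PSD and translation invariant. Hence
$$\gamma_{s(x,y)}=\sum_{\omega\in\mathbb Z_N^N}c_\omega\chi_\omega(x-y),\qquad c_\omega\ge0,\qquad\sum_\omega c_\omega=\gamma_N\le1,$$
where the $\chi_\omega$ are the characters of $\mathbb Z_N^N$.

Average this identity over $z=x-y$, chosen uniformly among vectors with exactly $s$ zero coordinates. Given the support of $z$, the mean of $\chi_\omega(z)$ is
$$\Big(\frac{-1}{N-1}\Big)^{|\operatorname{supp}\omega\,\cap\,\operatorname{supp}z|}.$$
If $|\operatorname{supp}\omega|=j$, the two supports are disjoint with probability $\binom sj/\binom Nj$. Let $p_j^{(N)}$ be the sum of $c_\omega$ over such $\omega$. Then
$$\Big|\gamma_s-\sum_{j=0}^Np_j^{(N)}\frac{\binom sj}{\binom Nj}\Big|\le\frac1{N-1}.\tag{8}$$

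### B.3 Final conclusion

Pass to a subsequence along which $p_j^{(N)}\to p_j$ for every $j$, and put $g(t)=\sum_jp_jt^j$. Fix $t\in[0,1)$ and take $s=\lfloor tN\rfloor$. The ratio $\binom sj/\binom Nj$ is at most $t^j$ and converges to $t^j$. By (8) and dominated convergence, $\gamma_s\to g(t)$.

Now (7) and the continuity of $D_\pm$ give $D_-(t)\le1-g(t)\le D_+(t)$. We have $\sum_jp_j\le1$, so letting $t\uparrow1$ and using $D_+(1)=0$ gives $\sum_jp_j=1$. Finally, $g(0)\le1-D_-(0)<1$, so $g$ is nonconstant. ∎

## C Proofs of Theorem 3 and Corollary 4

### C.1 Theorem 3

Fix a standard $A$, a dimension $d\ge K$ and a balanced optimum. For $k\ne l$, let $\Pi$ tend to the vector with mass $1/2$ on each of $k$ and $l$. By Lemma 2 below and Assumption 2, the optimal distance $D(k,l)$ tends to $R(t_{kl})$. The bound on the harm then gives
$$R(t_{kl})/H\le D^{\rm bal}(k,l)\le H\,R(t_{kl}).\tag{9}$$
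This holds for all pairs with the same balanced optimum. By weak compactness, that optimum is the cosine matrix of a configuration. Theorem 2, applied with $D_-=R/H$ and $D_+=HR$, provides $g$.

If $H=1$, then $D(k,l)=D^{\rm bal}(k,l)=R(t_{kl})=1-g(t_{kl})$ for every $\Pi$. The converse follows from the definition of harm. ∎

### C.2 Corollary 4

Let $t_0=e^{-2/\tau}$ and $M=2/(1-t_0)$. The ratio $R_\tau(t)/(1-t)$ increases from $2$ to $M$ on $[0,t_0]$, and decreases from $M$ to $\tau$ on $[t_0,1)$. For a PGF, the ratio
$$\frac{1-g(t)}{1-t}=\sum_{j\ge1}p_j(1+t+\dots+t^{j-1})$$
is nondecreasing. Suppose $R_\tau/H\le1-g\le HR_\tau$. Comparing $t=t_0$ with $t\uparrow1$ gives $M/H\le H\tau$, that is, $H\ge H_\tau$. By Theorems 3 and 2, this proves the first bound in part 1 and the lower bound in part 2.

For $\tau\le0.4$ we have $c=\sqrt{M\tau}\le1$, so $g(t)=1-c+ct$ is a PGF. Since $\tau\le R_\tau(t)/(1-t)\le M$, the function $1-g$ is within a factor $H_\tau$ of $R_\tau$. This proves part 2.

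Now take four groups on a cycle, with unit diagonal, overlap $t$ between neighbors and overlap zero otherwise. Expanding $\|h_1-h_2+h_3-h_4\|^2\ge0$ and using $G_{kk}\le1$ gives
$$D(1,3)+D(2,4)\le D(1,2)+D(2,3)+D(3,4)+D(4,1).$$
The derivation of (9) used only the harm on the given $A$, and did not use definiteness. Hence harm at most $H$ on this model implies
$$R(0)\le2H^2R(t).$$
The model is standard for $t<1/2$. Taking $R=R_\tau$ and $t\uparrow1/2$ gives the second bound in part 1. Taking $t\uparrow1$ gives part 3. ∎

## D A proof of Theorem 5

### D.1 A simplification of the determinant loss

Condition on the groups and representations of the batch. The five edge matrices in (4) are independent, and each has independent entries. By multilinearity,
$$\mathbb E\det E_{XZ}=\det\big[\alpha_{Y_{X_i}Y_{Z_j}}\big]_{i,j}.$$
This is zero if either list repeats a group. Otherwise, it equals $\det A$ times the signs of the two permutations of $[K]$ given by the lists. Each list occurs twice in $\Delta$, so the signs cancel. Thus $\mathbb E\Delta=(\det A)^4$ when all four lists are permutations, and $\mathbb E\Delta=0$ otherwise.

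All four lists are permutations with probability $(K!\prod_k\pi_k)^4$. On this event, suppose $X_i$ is in group $k$ and $X'_j$ is in group $l$. The rows of $E_{XX'}$ are independent, so
$$\mathbb E\Big[e_{X_iX'_j}\prod_{i'\ne i}\hat r_{i'}\Big]=\frac{\alpha_{kl}}{r_k}\prod_{k'}r_{k'}.$$
Let $u_k\sim\mu_k$ be independent. We obtain
$$L=\frac CK\sum_k\Big[-\sum_l\frac{\alpha_{kl}}{r_k}\frac{G_{kl}}\tau+\mathbb E\log\Big\{\frac1K\sum_le^{u_k^\top u_l/\tau}\Big\}\Big],$$
where $C=(K!\,\det A\,\prod_k\pi_k)^4\prod_kr_k>0$. The proportions enter only through $C$.

The correlation matrix $\tilde G=[\mathbb E\,u_k^\top u_l]$ agrees with $G$ off the diagonal. Jensen's inequality gives
$$\frac LC\ge F_A(\tilde G)+\frac1{K\tau}\sum_k\frac{\alpha_{kk}}{r_k}(1-G_{kk}),$$
with equality for point masses. Since $d\ge K$, the minimum of $L/C$ is $F_A(G^\star(A))$. Along any minimizing sequence, $G_{kk}\to1$ and $\tilde G\to G^\star(A)$. This proves part 1.

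### D.2 Two models that agree on all but one group

Let $a=e^{-1/\tau}$ and $A=(1-a)I+a\mathbf 1\mathbf 1^\top$. Obtain $A'$ from $A$ by setting the off-diagonal entries of the last row and column to zero. Both matrices are standard.

We have $G^\star(A)=I$, because the gradient of the convex function $F_A$ vanishes at $I$. This holds for any number of groups.

By uniqueness and symmetry, $G^\star(A')$ has a common cosine $c$ among the first $K-1$ groups, and a common cosine $s$ between them and the last. Such a matrix is PSD exactly when $c\le1$ and $(K-1)s^2\le1+(K-2)c$.

We claim that $c>0$. If $c\le0$, then increasing $c$ slightly preserves feasibility. The derivative of $F_{A'}$ in $c$ is a positive multiple of
$$\frac{(K-2)e^{(c-1)/\tau}}{1+(K-2)e^{(c-1)/\tau}+e^{(s-1)/\tau}}-\frac{(K-2)a}{1+(K-2)a}.$$
This is negative because $e^{(c-1)/\tau}\le a$, which contradicts optimality.

Define the $K\times K$ correlation matrix $G'=(1-c)I+c\mathbf 1\mathbf 1^\top\ne I$. For $S=[K-1]$, we have $A_S=A'_S$ and $G^\star(A')_S=G'_S$.

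### D.3 Final conclusion

Suppose a loss as in part 2 exists. Fix $\Pi^0$ with support $S$. Applying Lemma 2 to $A$ and to $A'$ shows that both $I_S$ and $G'_S$ are optimal for $(A_S,\Pi^0_S)$. The loss is weakly continuous and these matrices have unit diagonal, so both are attained by minimizing configurations of point masses.

On point masses, a batch loss depends on the configuration only through its Gram matrix. It is a homogeneous polynomial of degree $B$ in $\Pi$. Consider
$$\Phi(\Pi)=L(G';A,\Pi)-L(I;A,\Pi).$$
We have shown that $\Phi$ vanishes on the facet $\pi_K=0$ of the simplex. It is symmetric and homogeneous, so it vanishes on every coordinate hyperplane. Hence $\pi_1\cdots\pi_K$ divides $\Phi$. Since $B<K$, it follows that $\Phi=0$. Then $G'$ is also optimal for $A$, a contradiction. This proves part 2.

For part 3, suppose the loss has the stated property for $K$ groups. By Lemma 2 applied to $A'$, the matrix $G'_S$ is optimal for the balanced model $A_S$. But $G^\star(A_S)=I_S\ne G'_S$, so the property fails for $K-1$ groups. ∎

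## E Additional lemmas

**Lemma 2.** *Suppose Assumption 1 holds, $\Pi^{(j)}\to\Pi^0$ with support $S$, and $G^{(j)}$ is optimal for $(A,\Pi^{(j)})$. Then every limit point of $G^{(j)}_S$ is optimal for $(A_S,\Pi^0_S)$.*

*Proof.* Choose $\mu^{(j)}$ whose loss is within $1/j$ of the infimum and whose cosine matrix is within $1/j$ of $G^{(j)}$. Every configuration on $S$ extends to $[K]$, so Assumption 1 implies that the infima converge to the infimum for $(A_S,\Pi^0_S)$. By Assumption 1 again, $\mu^{(j)}_S$ is a minimizing sequence for that problem. ∎

**Lemma 3.** *The loss (1) has response $R_\tau$.*

*Proof.* We use Jensen's inequality in the manner of Maity et al. Define the strictly convex function
$$\phi(u)=-\frac{u}{\tau(1+t)}+\log\frac{1+e^{u/\tau}}2.$$
Its unique minimizer on $[0,2]$ is $R_\tau(t)$. Apply $\int e^{x^\top y/\tau}d\mu_l(y)\ge e^{x^\top h_l/\tau}$, then the convexity of log-sum-exp in $x$, and then the convexity of $\phi$. This gives
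$$L_{\rm CL}\ge\tfrac12\sum_{k=1}^2\phi(G_{kk}-G_{12})\ge\phi\big(\tfrac12\|h_1-h_2\|^2\big)\ge\phi(R_\tau(t)).$$
Two point masses at cosine distance $R_\tau(t)$ attain equality.

The loss is weakly continuous, so every optimal matrix comes from a minimizer. At a minimizer, equality in the first step makes $y\mapsto x^\top y$ constant on $\operatorname{supp}\mu_l$ for $\mu_l$-almost every $x$. Taking $y=x$ shows that the constant is one. Each $\mu_l$ is therefore a point mass, and $D(1,2)=\frac12\|h_1-h_2\|^2=R_\tau(t)$. ∎

*Proof of Lemma 1.* Condition on the groups, whose empirical proportions $\hat\Pi$ converge to $\Pi$ almost surely. Let $\hat\mu_V$ be the empirical configuration of $V$. We first show that, almost surely,
$$\sup_V\big|\hat L_n(V)-L(\hat\mu_V;A,\Pi)\big|\to0.\tag{10}$$
By uniform polynomial approximation, it suffices to treat semialgebraic $\ell$.

Write $\ell$ as a finite sum of products of distinct edge indicators, each multiplied by a bounded semialgebraic function $\varphi$ of the representations. Replace the indicators by their means, one at a time. At each step, fix the $B-2$ nodes that are not endpoints of the edge being replaced. The error is then an average of terms
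$$O(n^{-2})\sum_{i\ne j}(e_{ij}-\mathbb Ee_{ij})\,a_ib_j\,\varphi(v_i,v_j,w),$$
where $a,b\in[0,1]^n$ and $w$ collects the fixed representations. We bound these terms uniformly in $a$, $b$, $V$ and $w$.

By bilinearity, we may take $a,b\in\{0,1\}^n$. By integrating over the level sets of $\varphi$, it suffices to bound the centered edge sums over the sets
$$\{(i,j):i\ne j,\ a_ib_j=1,\ \varphi(v_i,v_j,w)>s\},\qquad s\in\mathbb R.$$
We use the following bound (Warren, 1968; Pollack and Roy, 1993): $M\ge m$ real polynomials of degree at most $r$ in $m$ variables have at most $(C_0rM/m)^m$ sign patterns, where $C_0$ is an absolute constant. Given $a$ and $b$, our sets are determined by the signs of $O(n^2)$ polynomials of bounded degree in the $O(n)$ variables $(V,w,s)$. There are therefore $e^{O(n\log n)}$ sets in all.

By Hoeffding's inequality, each centered sum exceeds $\epsilon n^2$ in absolute value with probability at most $2e^{-\epsilon^2n^2}$. A union bound and the Borel–Cantelli lemma show that the total replacement error tends to zero uniformly. After all replacements, the average equals $L(\hat\mu_V;A,\hat\Pi)+O(1/n)$. This proves (10).

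Finally, fix any $\mu$ and draw $v_i\sim\mu_{Y_i}$ independently. Then $\mathbb E\,L(\hat\mu_V;A,\Pi)=L(\mu;A,\Pi)+o(1)$, since a batch repeats a node with vanishing probability. Hence $\inf_VL(\hat\mu_V;A,\Pi)\to\inf_\mu L(\mu;A,\Pi)$. By (10), $\hat\mu_{V_n}$ is a minimizing sequence for $L$. ∎
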